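# Quasitubal Tensor Approximation Over Lebesgue Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasitubal framework treats a matrix of functions as a tensor with infinite tubes, and supplies an SVD whose truncations are optimal in a Hilbert space norm. We ask how good these truncations are in $L^s$, with the Schatten $s$-norm applied pointwise. Let $d$ be the smaller dimension of the matrix, and let $\theta=|1/2-1/s|$. For $1<s<\infty$ and the $L^s$-normalized Haar basis, keeping $q+j$ singular components loses a worst-case factor of exact order $\min\{d,\log(2+q/(j+1))\}^{\theta}$ against the best approximation of implicit rank $q$. When $j=0$, every Schauder basis of $L^s[0,1]$ loses at least order $d^\theta$ for some $q$. For the Fourier and Chebyshev systems, with $d\ge2$, $j=0$ and $1\le s\le\infty$, the exact order is $(q\min\{q,d\})^\theta$. In the Haar case the loss can be repaired: one finite dimensional convex program, followed by a second truncation, gives implicit rank at most $q$ and an error that is optimal up to a factor depending only on $s$. We also prove a dimension-free maximal inequality for the Haar truncations.

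## 1 Introduction

Many data sets are naturally matrices whose entries are functions. The tubal framework [10, 9] handles the sampled version of such data by regarding each entry as a scalar in a commutative ring. Its main attraction is an Eckart–Young theorem: the truncated tubal SVD is a best low rank approximation in the Frobenius norm. For finite tubes, Mor [15] and Hoyos and Kileel [7] have characterized the products and inner products for which this holds.

Mor and Avron [16] extended the framework to tubes in a separable Hilbert space. They constructed the quasitubal SVD (q-SVD), and proved that its $q$ leading components form a best approximation of implicit rank $q$ in the Hilbert norm. They mention optimality in certain Banach spaces as a direction for future work.

When the tubes are functions, a small mean square error may hide large local errors. This paper addresses the following question, which to our knowledge has not been studied: *how far from optimal is the truncated q-SVD in $L^s$?*

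Two special cases suggest that little is lost. For constant functions, truncation is optimal in every Schatten norm, by Mirsky's theorem [14]. For $1\times1$ tensors and the normalized Haar basis, it is optimal up to a constant in $L^s$, $1<s<\infty$, by a theorem of Temlyakov [21].

These two facts do not combine. Removing the leading components projects each frontal slice on its own pair of subspaces, and such projections can align errors that were orthogonal. As a result, for finite $s\neq2$, no Schauder basis of $L^s[0,1]$ gives a constant independent of the size and the rank (Theorem 3.2).

We then determine the loss, up to factors depending on $s$. Theorem 4.1 does so for the Haar basis and $1<s<\infty$, for every size, rank and number of extra components. Its proof uses a dimension-free maximal inequality, which also gives convergence almost everywhere (Theorem 4.2). Theorem 5.1 treats the Fourier and Chebyshev systems discussed in [16], without extra components, and includes the uniform norm.

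Finally, we show that for the Haar basis the loss can be avoided without raising the rank. A single convex correction of the truncation is optimal up to a factor depending only on $s\in(1,\infty)$ (Theorem 6.2 and Corollary 6.3). No gap between singular values is required.

## 2 Preliminaries

### 2.1 Notation

Scalars are complex, matrices are $m\times p$ unless stated otherwise, and $d=\min(m,p)$. For $1\le s\le\infty$ we write $s'$ for the conjugate exponent, and set

$$a=\min(s,2),\qquad b=\max(s,2),\qquad \theta=\frac1a-\frac1b=\Big|\frac12-\frac1s\Big|.$$

The Schatten norm $\|\cdot\|_{S_s}$ of a matrix is the $\ell_s$ norm of its singular values. For a matrix valued function on a probability space, let

$$\|A\|_s=\Big(\int\|A(t)\|_{S_s}^s\,dt\Big)^{1/s},$$

with the usual modification for $s=\infty$. The corresponding space is $L^s(S_s)$. The symbols $\lesssim$ and $\asymp$ hide positive constants that **depend only on $s$**.

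### 2.2 Quasitubal Tensors and Their Truncations

Let $F=\{\phi_k\}$ be a Schauder basis of $L^s[0,1]$, or one of the orthonormal systems of Section 5. The **frontal slices** of $A\in L^s(S_s)$ are its matrix coefficients $\widehat A_k$ with respect to $F$.

Declaring $F$ orthonormal defines a Hilbert space. By [16], the quasitubal tensors over this space are the bounded sequences of slices, with products and adjoints taken slice by slice. We write $AB$ for the product $A\star_FB$, and $\|A\|_{\rm op}=\sup_k\|\widehat A_k\|_{S_\infty}$. The **multi-rank** of $A$ is the sequence $(\operatorname{rank}\widehat A_k)_k$. Its sum is the **implicit rank**, denoted $\operatorname{rank}A$.

Let $\mathcal T$ be the space of tensors with finitely many nonzero slices. Let $\mathcal E_s$ consist of those $A\in L^s(S_s)$ whose slices tend to zero. For the systems of Sections 4 and 5, $\mathcal E_s$ is all of $L^s(S_s)$.

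A tensor whose slices tend to zero defines a compact operator $\bigoplus_k\widehat A_k$. Its q-SVD gives an expansion

$$A=\sum_{n\ge1}\sigma_n(A)\,T_n,\qquad \sigma_1(A)\ge\sigma_2(A)\ge\dots,$$

converging in operator norm. Each $T_n$ is the outer product of a left and a right singular vector of one slice. The **explicit rank $q$ truncation** $A_{[q]}$ is the sum of the first $q$ terms. Our upper bounds hold for every choice of singular vectors and every way of breaking ties.

We write $|A|_v$ for the $\ell_v$ norm of $(\sigma_n(A))_n$. We use the standard inequalities [2]

$$\sigma_{n+l-1}(A+B)\le\sigma_n(A)+\sigma_l(B),\qquad \sigma_{n+l-1}(AB)\le\sigma_n(A)\sigma_l(B),\tag{1}$$

both for tensors and for matrices. In particular,

$$\sigma_{n+q}(X)\le\sigma_n(X-Y)\quad\text{whenever }\operatorname{rank}Y\le q.\tag{2}$$

### 2.3 Greedy Approximation of Scalar Functions

For $m=p=1$, truncation is the thresholding greedy algorithm [12]. Besides the Haar result mentioned above, Temlyakov proved that it loses a factor of order $q^\theta$ for the trigonometric system [22]. Tao proved that thresholded wavelet series converge almost everywhere [20].

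For the wider class of *almost greedy* bases, the loss is at most logarithmic [6]. It becomes constant if one keeps proportionally more terms [5], or optimizes the coefficients of the selected terms [4]. Our results show that with matrix coefficients the Haar basis behaves in this weaker way. We indicate below where our proofs adapt a scalar argument.

### 2.4 Martingale Inequalities

Let $\mathbb E_i$ denote averaging over the dyadic intervals of length $2^{-i}$ in $[0,1)$, and let $\mathbb E_{-1}=0$. For a matrix valued function $A$, put $\delta_iA=\mathbb E_iA-\mathbb E_{i-1}A$ for $i\ge0$. We use three published results. In them, products are pointwise matrix products, and rectangular matrices are padded with zeros.

**(F1) Pisier and Xu [17].** Let $2\le u<\infty$ and let $B$ be a dyadic step function. Up to constants depending only on $u$, the norm $\|B\|_u$ equals

$$\max\Big\{\Big\|\sum_i(\delta_iB)^*(\delta_iB)\Big\|_{u/2}^{1/2},\ \Big\|\sum_i(\delta_iB)(\delta_iB)^*\Big\|_{u/2}^{1/2}\Big\}.$$

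**(F2) Junge [8].** If $1<s<\infty$ and $X\in L^s(S_s)$, there is a factorization $\mathbb E_iX=\xi\zeta_i\eta$ for all $i$, with $\|\zeta_i\|_\infty\le1$ and $\|\xi\|_{2s}\|\eta\|_{2s}\lesssim\|X\|_s$.

**(F3) Burkholder [3].** Let $1<s<\infty$ and $A,B\in L^s(S_2)$. If $\|\delta_iA(t)\|_{S_2}\le\|\delta_iB(t)\|_{S_2}$ for all $i$ and $t$, then $\|A\|_{L^s(S_2)}\lesssim\|B\|_{L^s(S_2)}$.

## 3 From Hilbert Norms to $L^s$ Norms

**Definition 3.1 (Eckart–Young Constant).** Fix $F,m,p$ and $s$. For $q\ge1$ and $j\ge0$, let $L_s(q,j)\in[0,\infty]$ be the least constant such that

$$\|X-X_{[q+j]}\|_s\le L_s(q,j)\,\|X-Y\|_s$$

for all $X\in\mathcal E_s$, all choices of the truncation, and all $Y$ with $\operatorname{rank}Y\le q$.

For an orthonormal basis of $L^2$, the theorem of [16] says that $L_2(q,0)=1$. For other exponents there is an obstruction that no choice of basis removes.

**Theorem 3.2.** *Let $1\le s<\infty$ and $d\ge2$. For every Schauder basis of $L^s[0,1]$, however normalized,*

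$$\sup_{q}L_s(q,0)\ge\tfrac14(d-1)^\theta.$$

The proof rests on three lemmas, all of which are used again later. A **projection** is a square tensor $P$ whose slices are orthogonal projections. We write $P^\perp=I-P$.

**Lemma 3.3.** *Let $X$ and $E$ be tensors whose slices tend to zero. Suppose that $\lambda=\sigma_q(X)>0$ and $\|E\|_{\rm op}\le\lambda/2$. Let $P$ and $Q$ be the projections on the ranges of $X_{[q]}$ and $X_{[q]}^*$. Then there is $C\in\mathcal T$, vanishing in every slice where $P$ does, such that*

$$\sigma_{2n-1}(C)\le\frac2\lambda\,\sigma_n(E)^2\qquad(n\ge1),\tag{3}$$

*and such that $S=P^\perp(X-E)Q^\perp-C$ satisfies*

$$\operatorname{rank}(X-E)=q+\operatorname{rank}S,\qquad\operatorname{rank}(X-E-S)=q.\tag{4}$$

*Proof.* The operator $P(X-E)Q$ maps the range of $Q$ to the range of $P$. Both spaces have dimension $q$, and the smallest singular value of this map is at least $\lambda/2$. Let $M=QMP$ be its inverse, extended by zero. Then $\|M\|_{\rm op}\le2/\lambda$. Define $C=P^\perp EMEQ^\perp$, so that (3) follows from (1).

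We have $P^\perp XQ=0$ and $PXQ^\perp=0$. The off-diagonal blocks of $X-E$ are therefore $-P^\perp EQ$ and $-PEQ^\perp$. Hence $S$ is the Schur complement of the block $P(X-E)Q$ in $X-E$, while the corresponding Schur complement in $X-E-S$ is zero. This gives (4). ∎

**Lemma 3.4.** *Let $R\in\mathcal T$. Let $P$ and $Q$ be projections of sizes $m$ and $p$, with equal multi-ranks and implicit rank at most $q$. Let $D$ have implicit rank $j$, be supported on slices where $R$ and $P$ vanish, and have all its nonzero singular values at least $\|R\|_{\rm op}$. Then*

$$\|P^\perp RQ^\perp\|_s\le L_s(q,j)\,\|R+D\|_s.$$

*Proof.* By adding rank one projections in unused slices, we may assume that $\operatorname{rank}P=q$. Choose $U\in\mathcal T$ with $UU^*=P$ and $U^*U=Q$, and set

$$X=\lambda U+D+P^\perp RQ^\perp.$$

For large $\lambda$ we have $X_{[q]}=\lambda U$, and we may take $X_{[q+j]}=\lambda U+D$.

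Apply Lemma 3.3 with $E=R+D$. Here $P^\perp(X-E)Q^\perp=0$, so $S=-C$, and $Y=X-E+C$ has implicit rank $q$. Thus

$$\|P^\perp RQ^\perp\|_s\le L_s(q,j)\,\|R+D-C\|_s.$$

As $\lambda\to\infty$, the tensor $C$ stays in a fixed finite dimensional space and tends to zero by (3). ∎

Write $e_0,\dots,e_{d-1}$ for the first standard basis vectors of $\mathbb C^m$ or $\mathbb C^p$.

**Lemma 3.5.** *Let $1\le s<\infty$ and $1\le n\le d-1$. Let $g_1,\dots,g_n$ be linear combinations of pairwise disjoint finite subsets of $F$. Put*

$$R=\sum_{l=1}^ng_l\,e_le_l^*\ \text{ if }s\ge2,\qquad R=\sum_{l=1}^ng_l\,e_0e_0^*\ \text{ if }s<2.$$

*In the slices used by $g_l$, let $P$ and $Q$ project on the span of $e_0-e_l$. Let them vanish in all other slices. Then*

$$P^\perp RQ^\perp=\frac14\sum_{l=1}^ng_l\,(e_0+e_l)(e_0+e_l)^*.\tag{5}$$

*If independent uniform signs are substituted for the $g_l$, then $\|R\|_s\le n^{1/b}$, and the right side of (5) has norm at least $\frac14n^{1/a}$.*

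*Proof.* In a slice used by $g_l$, the complementary projections send both $e_0$ and $e_l$ to $(e_0+e_l)/2$. This proves (5).

Now take independent signs. For $s\ge2$ we have $\|R\|_s=n^{1/s}$. The $(0,0)$ entry of (5) is $\frac14\sum_lg_l$, whose $L^s$ norm is at least $\frac14\sqrt n$.

For $s<2$ we have $\|R\|_s\le\sqrt n$. The matrix (5) has $n$ diagonal entries of modulus $\frac14$, and its Schatten norm dominates the $\ell_s$ norm of its diagonal. ∎

*Proof of Theorem 3.2.* The Rademacher functions tend weakly to zero in $L^s$, so each of their basis coefficients tends to zero. Given $\varepsilon>0$, we can therefore choose successively $g_1,\dots,g_{d-1}$, supported on disjoint finite subsets of $F$, that lie within $\varepsilon$ of distinct Rademacher functions. Apply Lemma 3.4, with $D=0$, to the tensors of Lemma 3.5. Then let $\varepsilon\to0$. ∎

## 4 Truncations in the Haar Basis

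In this section $1<s<\infty$. For a dyadic interval $I\subseteq[0,1)$, let $h_I$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. The **$L^s$-normalized Haar basis** consists of the constant $1$ and the functions $\phi_I=|I|^{-1/s}h_I$.

**Theorem 4.1.** *Let $1<s<\infty$ and let $F$ be the $L^s$-normalized Haar basis. For all $m,p,q\ge1$ and $j\ge0$,*

$$L_s(q,j)\asymp\min\Big\{d,\ \log_2\Big(2+\frac q{j+1}\Big)\Big\}^{\theta}.$$

So the Haar basis attains the smallest growth in $d$ that Theorem 3.2 allows. Moreover, $\varepsilon q$ extra components reduce the loss to order $\log^\theta(2+1/\varepsilon)$, for every size and rank. We prepare the proof with a pointwise estimate and a comparison of norms.

### 4.1 A Maximal Inequality

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, for every $X\in L^s(S_s)$ there is a function $g_X$ with $\|g_X\|_{L^s}\lesssim\|X\|_s$ and*

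$$\|X_{[q]}(t)\|_{S_s}\le g_X(t)\qquad\text{for all }q\text{ and }t.$$

*Moreover, $X_{[q]}\to X$ almost everywhere and in $L^s(S_s)$.*

The scalar proof [20] cuts the series at one scale, depending on $t$. Here we use a separate cut for each level of the singular values of $X_{[q]}(t)$.

*Proof.* Put $z_n(t)=\sup_i\sigma_n(\mathbb E_iX(t))$. By (F2) and (1), $z_{2n}\le z_{2n-1}\le\sigma_n(\xi)\sigma_n(\eta)$ almost everywhere. The Cauchy–Schwarz inequality gives

$$\int\sum_nz_n^s\le2\|\xi\|_{2s}^s\|\eta\|_{2s}^s\lesssim\|X\|_s^s.$$

It therefore suffices to prove that

$$\|X_{[q]}(t)\|_{S_s}^s\lesssim\sum_nz_n(t)^s.\tag{6}$$

Let $\lambda=\sigma_q(X)$. If $\lambda=0$, then $X_{[q]}=X=\mathbb E_iX$ for large $i$, and (6) is clear. Assume that $\lambda>0$, fix $t$, and let $\nu(x)=\#\{n:z_n(t)>x\}$.

Each matrix $\mathbb E_iX(t)$ has at most $\nu(x)$ singular values above $x$. By (1), $\delta_iX(t)$ has at most $2\nu(x)$ singular values above $2x$.

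We have $\delta_iX(t)=\widehat X_k\phi_k(t)$ for a single index $k$. The modulus $\kappa_i=|\phi_k(t)|$ equals $1$ for $i=0$, and $2^{(i-1)/s}$ for $i\ge1$. Split $\delta_iX(t)=\delta_i'+\delta_i''$ into the parts retained and discarded by the truncation. Retained singular values of $\widehat X_k$ are at least $\lambda$, and discarded ones are at most $\lambda$. Hence

$$\operatorname{rank}\delta_i'\le2\nu(\lambda\kappa_i/3),\qquad\|\delta_i''\|_{S_\infty}\le\lambda\kappa_i.$$

Given $x>0$, let $J$ be the largest index with $\lambda\kappa_J\le x$, or $J=-1$ if there is none. Then

$$X_{[q]}(t)=\mathbb E_JX(t)-\sum_{i\le J}\delta_i''+\sum_{i>J}\delta_i'.$$

The middle sum has spectral norm at most $cx$, where $c$ depends only on $s$. Also, $\lambda\kappa_{J+1+l}>2^{l/s}x/2$ for $l\ge0$. So the number of singular values of $X_{[q]}(t)$ above $(c+1)x$ is at most

$$\nu(x)+2\sum_{l\ge0}\nu(2^{l/s}x/6).$$

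Multiply by $sx^{s-1}$ and integrate over $x>0$. Since $\int_0^\infty sx^{s-1}\nu(\gamma x)\,dx=\gamma^{-s}\sum_nz_n(t)^s$ for $\gamma>0$, we obtain (6).

For convergence, fix $N$ and put $X'=X-\mathbb E_NX$. For large $q$, every nonzero component of $\mathbb E_NX$ is retained, so $X_{[q]}-\mathbb E_NX$ is a truncation of $X'$. For those $q$,

$$\|X(t)-X_{[q]}(t)\|_{S_s}\le\|X'(t)\|_{S_s}+g_{X'}(t).$$

The right side does not depend on $q$, and it tends to zero in $L^s$ as $N\to\infty$. Both convergence statements follow. ∎

### 4.2 Singular Values and the $L^s$ Norm

For $i\ge0$, put $\beta_i(A)=2^{i/s}\sigma_{2^i}(A)$.

**Lemma 4.3.** *We have*

$$\|A\|_s\lesssim\|\beta(A)\|_{\ell_a}\quad(A\in\mathcal T),\qquad\|\beta(A)\|_{\ell_b}\lesssim\|A\|_s\quad(A\in L^s(S_s)).$$

*Proof.* The numbers $\sigma_n(\mathbb E_NA)$ increase to $\sigma_n(A)$, and $\|\mathbb E_NA\|_s\le\|A\|_s$. So we may assume that $A\in\mathcal T$. Monotonicity of the singular values gives $\|\beta(A)\|_{\ell_s}\asymp|A|_s$.

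Let $u=\max(s,s')$, and let $\{\psi_k\}$ be the $L^u$-normalized Haar basis. We first establish two estimates for finite sums $B=\sum_k\widehat B_k\psi_k$, whose slices are taken with respect to $\{\psi_k\}$. Haar functions of one level have disjoint supports, so the first expression in (F1) is

$$c(B)=\Big\|\sum_k\psi_k^2\,\widehat B_k^*\widehat B_k\Big\|_{u/2}^{1/2},$$

and the second is $c(B^*)$.

Positive semidefinite matrices satisfy $\operatorname{Tr}(\sum_kH_k)^{u/2}\ge\sum_k\operatorname{Tr}H_k^{u/2}$, see [13]. Integrating this inequality gives

$$|B|_u\le c(B)\lesssim\|B\|_u.\tag{7}$$

Next, at any point the nonzero numbers $\psi_k(t)^2$ are powers of $2^{2/u}$, each occurring at most twice. For a finite index set $\mathcal A$ we thus have

$$\int\Big(\sum_{k\in\mathcal A}\psi_k^2\Big)^{u/2}\lesssim\int\max_{k\in\mathcal A}|\psi_k|^u\le\#\mathcal A.$$

Suppose that $\|B\|_{\rm op}\le1$ and that $B$ has multi-rank $(\rho_k)$. By Ky Fan's inequality [2], the eigenvalues of a sum of Hermitian matrices are majorized by the sum of their ordered eigenvalue lists. Therefore

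$$c(B)^u\le\sum_{l\ge1}\int\Big(\sum_{k:\rho_k\ge l}\psi_k^2\Big)^{u/2}\lesssim\sum_{l\ge1}\#\{k:\rho_k\ge l\}=\operatorname{rank}B.$$

Now let $B_0,B_1,\dots$ be finitely many tensors with $\|B_i\|_{\rm op}\le1$ and $\operatorname{rank}B_i\le2^i$. Assume that the slice-wise products $B_i^*B_l$ and $B_iB_l^*$ vanish for $i\ne l$. The triangle inequality in $L^{u/2}(S_{u/2})$ gives $c(\sum_i\gamma_iB_i)^2\le\sum_i|\gamma_i|^2c(B_i)^2$, and likewise for the adjoints. By (F1),

$$\Big\|\sum_i\gamma_iB_i\Big\|_u^2\lesssim\sum_i|\gamma_i|^2\,2^{2i/u}.\tag{8}$$

*The case $s\ge2$.* Here $u=s$, and the second assertion is (7). For the first, apply (8) with $\gamma_i=\sigma_{2^i}(A)$ and $\gamma_iB_i=\sum_{2^i\le n<2^{i+1}}\sigma_n(A)T_n$, omitting zero terms.

*The case $s<2$.* Here $u=s'$, and $\int\phi_k\psi_l$ is $1$ for $k=l$ and $0$ otherwise. On step functions over a fixed dyadic partition, the norms $\|\cdot\|_s$ and $\|\cdot\|_u$ are dual under

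$$\langle A,B\rangle=\int\operatorname{Tr}\big(B(t)^*A(t)\big)\,dt=\sum_k\operatorname{Tr}(\widehat B_k^*\widehat A_k).$$

Hölder's inequality and (7) give $\|A\|_s\lesssim|A|_s$, which is the first assertion.

For the second, consider the indices $i$ with $\beta_i=\beta_i(A)>0$. Let $B_i$ have the slices of $\sum_{2^{i-1}<n\le2^i}T_n$, and put $B=\sum_i2^{-i/u}\beta_iB_i$. Then

$$\langle A,B\rangle\ge\sum_i2^{-i/u}\beta_i\,2^{i-1}\sigma_{2^i}(A)=\tfrac12\|\beta\|_{\ell_2}^2.$$

By (8), $\|B\|_u\lesssim\|\beta\|_{\ell_2}$. Hence $\|\beta\|_{\ell_2}\lesssim\|A\|_s$. ∎

Lemma 4.3 and Theorem 4.2 immediately give the following.

**Corollary 4.4.** *For $A\in L^s(S_s)$, $B\in\mathcal T$ and $n\ge1$,*

$$\|B\|_s\lesssim(\operatorname{rank}B)^{1/s}\|B\|_{\rm op},\qquad n^{1/s}\sigma_n(A)\lesssim\|A\|_s,\qquad\|A-A_{[n]}\|_s\lesssim\|A\|_s.$$

### 4.3 The Sharp Eckart–Young Constant

*Proof of Theorem 4.1.* Write $\Lambda=\log_2(2+q/(j+1))$. For the upper bounds, let $\operatorname{rank}Y\le q$ and $R=X-Y$. We may assume that $\operatorname{rank}X>q+j$.

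**The bound $\Lambda^\theta$.** Define

$$Z=(X-X_{[q+j]})-(R-R_{[j]})=Y+R_{[j]}-X_{[q+j]}.$$

The second expression gives $\operatorname{rank}Z\le2(q+j)$. The first, together with (1) and (2), gives $\sigma_{2n-1}(Z)\le2\sigma_{n+j}(R)$. With $i_0=\lfloor\log_2(j+1)\rfloor$, it follows that

$$\beta_i(Z)\le2\cdot2^{(i-i_0)/s}\beta_{i_0}(R)\quad(i\le i_0),\qquad\beta_i(Z)\le4\beta_{i-1}(R)\quad(i>i_0).$$

Also $\beta_i(Z)=0$ once $2^i>2(q+j)$, so at most $3\Lambda$ indices $i>i_0$ contribute. Sum the geometric series over $i\le i_0$, and apply Hölder's inequality to the remaining terms. By Lemma 4.3,

$$\|Z\|_s\lesssim\|\beta(Z)\|_{\ell_a}\lesssim\Lambda^\theta\|\beta(R)\|_{\ell_b}\lesssim\Lambda^\theta\|R\|_s.$$

Since $\|R-R_{[j]}\|_s\lesssim\|R\|_s$, we obtain $L_s(q,j)\lesssim\Lambda^\theta$.

**The bound $d^\theta$.** This part follows the scalar argument of [21, 12]. Let $(\rho_k)$ and $(\tau_k)$ be the multi-ranks of $X_{[q+j]}$ and $Y$, and put $\lambda=\sigma_{q+j+1}(X)$. Write $X-X_{[q+j]}=G+H$. In slice $k$, the tensor $G$ contains the singular components of index $l>\max(\rho_k,\tau_k)$, and $H$ contains those with $\rho_k<l\le\tau_k$.

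The matrix Eckart–Young theorem gives $\|\widehat G_k\|_{S_2}\le\|\widehat R_k\|_{S_2}$. By (F3), $\|G\|_{L^s(S_2)}\lesssim\|R\|_{L^s(S_2)}$. Since $\|\cdot\|_{S_b}\le\|\cdot\|_{S_a}\le d^\theta\|\cdot\|_{S_b}$, we conclude that $\|G\|_s\lesssim d^\theta\|R\|_s$.

The tensor $H$ has $\|H\|_{\rm op}\le\lambda$, and its implicit rank is at most

$$N=\sum_k(\tau_k-\rho_k)_+\le\sum_k(\rho_k-\tau_k)_+.$$

For $1\le l\le\rho_k-\tau_k$, inequality (2) gives $\sigma_l(\widehat R_k)\ge\sigma_{l+\tau_k}(\widehat X_k)\ge\lambda$. So $R$ has at least $N$ singular values that are at least $\lambda$. By Corollary 4.4, $\|H\|_s\lesssim\lambda N^{1/s}\lesssim\|R\|_s$. Thus $L_s(q,j)\lesssim d^\theta$.

**The lower bound.** First take $X=e_0e_0^*\sum_{|I|=2^{-i}}\phi_I$ and $Y=0$. The ratio of the errors is $(1-(q+j)2^{-i})^{1/s}$. Letting $i\to\infty$ shows that $L_s(q,j)\ge1$. This suffices if $d=1$ or $q<4(j+1)$.

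In the remaining case, put

$$n=\min\Big\{d-1,\ \Big\lfloor\log_2\frac q{j+1}\Big\rfloor-1\Big\}\asymp\min\{d,\Lambda\},\qquad i_1=\lceil\log_2(j+1)\rceil.$$

For $1\le l\le n$, let $g_l$ be the sum of the $h_I$ with $|I|=2^{-(i_1+l-1)}$. These functions are independent uniform signs. Together they use fewer than $2^{i_1+n}\le q$ slices. Take $R,P,Q$ from Lemma 3.5, and note that $\|R\|_{\rm op}=2^{-i_1/s}$.

Let $D$ be $2^{-i_1/s}e_0e_0^*$ times the sum of $j$ distinct functions $\phi_I$ from one sufficiently fine level. Then $\|D\|_s=(j2^{-i_1})^{1/s}\le1$. Lemma 3.4 gives

$$L_s(q,j)\ge\frac{n^{1/a}}{4(n^{1/b}+1)}\ge\frac{n^\theta}8.\qquad∎$$

## 5 Truncations in the Fourier and Chebyshev Systems

The **Fourier system** is $\phi_k(t)=e^{\mathrm ikt}$, $k\in\mathbb Z$, on $[0,2\pi]$ with normalized measure. The **Chebyshev system** consists of the orthonormal polynomials for the measure $dx/(\pi\sqrt{1-x^2})$ on $[-1,1]$. After substituting $x=\cos t$, it becomes $\phi_0=1$ and $\phi_k=\sqrt2\cos kt$, $k\ge1$, on $[0,\pi]$.

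**Theorem 5.1.** *For either system, $1\le s\le\infty$, $d\ge2$ and $q\ge1$,*

$$L_s(q,0)\asymp\big(q\min\{q,d\}\big)^\theta.$$

For $d\ge q$, the scalar loss $q^\theta$ is thus squared. In the uniform norm it becomes linear in $q$. As in [22], the lower bound compares Rudin–Shapiro polynomials with the Dirichlet kernel.

*Proof.* **Upper bound.** Put $v=\min(s,s')$, so that $1/v-1/2=1/2-1/v'=\theta$. We have

$$|A|_{v'}\le\sqrt2\,\|A\|_s\quad(A\in L^s(S_s)),\qquad\|A\|_s\le\sqrt2\,|A|_v\quad(A\in\mathcal T).\tag{9}$$

For $s=1$ and $s=\infty$ this follows from $|\phi_k|\le\sqrt2$, and for $s=2$ from Parseval's identity. The other cases follow by complex interpolation, since the spaces $L^s(S_s)$ over any measure form an interpolation scale [18].

Let $\operatorname{rank}Y\le q$, $R=X-Y$ and $Z=Y-X_{[q]}$. Then $X-X_{[q]}=R+Z$ and $\operatorname{rank}Z\le2q$. By (2), $|Z|_w\le2|R|_w$ for all $w\in[1,\infty]$. Hence (9) and Hölder's inequality give

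$$\|Z\|_s\lesssim|Z|_v\lesssim q^{2\theta}|Z|_{v'}\lesssim q^{2\theta}\|R\|_s.$$

Passing through $L^2$ instead gives

$$\|Z\|_s\lesssim q^\theta|Z|_2\lesssim q^\theta\|R\|_2\le(qd)^\theta\|R\|_s\qquad(s\ge2),$$

$$\|Z\|_s\le d^\theta|Z|_2\lesssim(qd)^\theta|Z|_{v'}\lesssim(qd)^\theta\|R\|_s\qquad(s\le2).$$

**Lower bound.** Suppose first that $s\ge2$. Put $n=\min\{q,d-1\}$, $N=\lfloor q/n\rfloor$ and $M=nN$, so that $q/2\le M\le q$. By [19], there are signs $\varepsilon_k$ with $|\sum_{k=1}^N\varepsilon_ke^{\mathrm ikt}|\le5\sqrt N$ for all $t$. Therefore

$$R=\sum_{l=1}^ne_le_l^*\sum_{k=1}^N\varepsilon_k\,\phi_{(l-1)N+k}\qquad\text{satisfies}\qquad\|R\|_s\lesssim n^{1/s}\sqrt N.$$

In slice $(l-1)N+k$, let $P$ project on the span of $e_0-\varepsilon_ke_l$, and let $Q$ project on the span of $e_0-e_l$. Let both vanish elsewhere. The corresponding slice of $P^\perp RQ^\perp$ is $\frac14(e_0+\varepsilon_ke_l)(e_0+e_l)^*$.

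So the $(0,0)$ entry of $P^\perp RQ^\perp$ is $\frac14\sum_{k=1}^M\phi_k$. Its real part is at least $M/8$ on $[0,1/M]$. By Lemma 3.4,

$$L_s(q,0)\ge\frac{\|P^\perp RQ^\perp\|_s}{\|R\|_s}\gtrsim\frac{M^{1-1/s}}{n^{1/s}\sqrt N}=(Mn)^\theta.$$

For $s<2$, use the same $R,P,Q$. Since $\mathcal T$ is dense in $L^s(S_s)$, there is $B\in\mathcal T$ with $\|B\|_s=1$ such that, for the $L^2$ pairing,

$$\tfrac12\|P^\perp RQ^\perp\|_{s'}\le|\langle P^\perp RQ^\perp,B\rangle|=|\langle R,P^\perp BQ^\perp\rangle|\le\|R\|_{s'}\|P^\perp BQ^\perp\|_s.$$

Apply Lemma 3.4 to $B$, and use the ratio just estimated, with exponent $s'$. ∎

## 6 Computing a Near Optimal Approximation

The examples of Lemma 3.4 defeat truncation because a small change of the singular vectors cancels much of the error. This suggests searching over such changes to first order, which is a convex problem.

**Definition 6.1 (Corrected Truncation).** Fix a norm $\|\cdot\|$ and $q\ge1$. If $\operatorname{rank}X\le q$, the corrected truncation of $X$ is $X$ itself. Otherwise it is computed as follows.

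1. Compute $X_{[q]}$, the value $\lambda=\sigma_q(X)$, and the projections $P,Q$ on the ranges of $X_{[q]}$ and $X_{[q]}^*$.
2. Find a minimizer $W$ of $\|X-W\|$ over the set
$$\mathcal K=\{W:\ P^\perp WQ^\perp=0,\ \ \|X-W\|_{\rm op}\le2\lambda\}.$$
3. Return $W_{[q]}$.

The set $\mathcal K$ is compact and convex, and it contains $X_{[q]}$. It lies in a subspace of $\mathcal T$ of dimension at most $q(m+p)$.

Moving in a tangent space and then truncating is a familiar step in low rank optimization [11, 1]. For $m=p=1$, the procedure is a constrained form of the Chebyshev greedy algorithm of [4]. The next theorem shows that a single step has a global guarantee.

**Theorem 6.2.** *Let $\mathcal E\supseteq\mathcal T$ be a normed space of tensors whose slices tend to zero. Put*

$$\varphi(n)=\sup\{\|B\|:\ \operatorname{rank}B\le n,\ \|B\|_{\rm op}\le1\}.$$

*Suppose there are $\Delta,\Gamma\ge1$ such that, for all $A\in\mathcal E$, all $n\ge1$ and all choices of truncation,*

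$$\varphi(n)\,\sigma_n(A)\le\Delta\|A\|,\qquad\|A-A_{[n]}\|\le\Gamma\|A\|.$$

*Then the corrected truncation of any $X\in\mathcal E$ satisfies*

$$\|X-W_{[q]}\|\le(1+16\Delta)(\Gamma+8\Delta)\inf_{\operatorname{rank}Y\le q}\|X-Y\|.$$

*Proof.* We may assume that $\operatorname{rank}X>q$. The function $\varphi$ is nondecreasing, with $\varphi(0)=0$. Splitting a q-SVD into two parts shows that it is subadditive. Define

$$N_A(x)=\#\{n:\sigma_n(A)>x\},\qquad w(A)=\sup_{x>0}x\,\varphi(N_A(x)).$$

Then $w(A)\le\Delta\|A\|$ and $w(A-A_{[n]})\le w(A)$. For $A\in\mathcal T$, summation by parts gives $A=\sum_n(\sigma_n(A)-\sigma_{n+1}(A))\sum_{l\le n}T_l$, and hence

$$\|A\|\le\int_0^\infty\varphi(N_A(x))\,dx.\tag{10}$$

**The quadratic term.** Let $E\in\mathcal E$ and $C$ be as in Lemma 3.3. By (3), $\|C\|_{\rm op}\le\lambda/2$ and $N_C(2y^2/\lambda)\le2N_E(y)$ for $y>0$. Substituting $x=2y^2/\lambda$ gives

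$$\int_0^\infty\varphi(N_C(x))\,dx\le\int_0^{\lambda/2}2\varphi(N_E(y))\,\frac{4y}\lambda\,dy\le4w(E).\tag{11}$$

**The set $\mathcal K$ contains a good approximation.** Let $\operatorname{rank}Y\le q$. Put $R=X-Y$, $n=N_R(\lambda/2)$ and $E=R-R_{[n]}$. Then

$$\|E\|_{\rm op}\le\lambda/2,\qquad\|E\|\le\Gamma\|R\|,\qquad\lambda\varphi(n)\le2w(R).$$

Take $C$ and $S$ from Lemma 3.3. The tensor $X-E=Y+R_{[n]}$ has implicit rank at most $q+n$, so (4) gives $\operatorname{rank}S\le n$.

Since $\|P^\perp XQ^\perp\|_{\rm op}\le\lambda$, we have $\|P^\perp(X-E)Q^\perp\|_{\rm op}\le3\lambda/2$, and thus $\|S\|_{\rm op}\le2\lambda$. It follows that $\|S\|\le2\lambda\varphi(n)\le4w(R)$. By (10) and (11), also $\|C\|\le4w(R)$.

Set $W_0=X-E-P^\perp(X-E)Q^\perp$. Then $P^\perp W_0Q^\perp=0$ and $\|X-W_0\|_{\rm op}\le\lambda/2+3\lambda/2$, so $W_0\in\mathcal K$. As $X-W_0=E+S+C$, we obtain

$$\min_{W\in\mathcal K}\|X-W\|\le(\Gamma+8\Delta)\|X-Y\|.\tag{12}$$

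**Truncating an element of $\mathcal K$ costs little.** Let $W\in\mathcal K$ be arbitrary. Put $G=X-W$, and now let $n=N_G(\lambda/2)$ and $E=G-G_{[n]}$. Apply Lemma 3.3 to this $E$.

Since $X-E=W+G_{[n]}$ and $P^\perp WQ^\perp=0$, we have $S=P^\perp G_{[n]}Q^\perp-C$. Therefore

$$W+C=(X-E-S)+P^\perp G_{[n]}Q^\perp-G_{[n]}.$$

By (4), the right side has implicit rank at most $q+2n$. Let $H=W-W_{[q]}$. Inequalities (2) and (1) give

$$N_H(x)\le2n+N_C(x),\qquad\|H\|_{\rm op}=\sigma_{q+1}(W)\le\sigma_{q+1}(X)+\|G\|_{\rm op}\le3\lambda.$$

Using (10), (11), subadditivity and $\lambda\varphi(n)\le2w(G)$, we get

$$\|H\|\le6\lambda\varphi(n)+4w(G)\le16\Delta\|G\|.$$

Hence

$$\|X-W_{[q]}\|\le(1+16\Delta)\|X-W\|\qquad\text{for every }W\in\mathcal K.\tag{13}$$

Combining (12) and (13) proves the theorem. ∎

By Corollary 4.4, the Haar basis satisfies the hypotheses with $\Delta,\Gamma\lesssim1$. This gives a dimension-free Eckart–Young theorem in $L^s$.

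**Corollary 6.3.** *Let $1<s<\infty$ and let $F$ be the $L^s$-normalized Haar basis. There is a constant $c_s$, depending only on $s$, such that for all $m,p,q$ and all $X\in L^s(S_s)$, the corrected truncation has implicit rank at most $q$ and*

$$\|X-W_{[q]}\|_s\le c_s\inf_{\operatorname{rank}Y\le q}\|X-Y\|_s.$$

**Remark 6.4.** Inequality (13) holds throughout $\mathcal K$. Solving the convex program only up to a constant factor therefore multiplies the final bound by that same factor.

**Remark 6.5.** The two exponents in $L^s(S_s)$ are matched for a reason. Consider a partial isometry of rank $d$ in one Haar slice, and $d$ rank one slices of norm one on disjoint intervals. These two tensors have the same singular values, but their norms in $L^s(S_v)$ are $d^{1/v}$ and $d^{1/s}$. So $\Delta$ can be bounded independently of $d$ only when $v=s$.

## 7 Conclusions and Open Directions

For finite $s\ne2$, the truncated q-SVD is not uniformly near optimal in $L^s(S_s)$, whichever Schauder basis defines the tubal product. The choice of basis still has a large effect. For $1<s<\infty$ and $d\ge q$, the loss is of order $\log^\theta(2+q)$ for the Haar basis, and of order $q^{2\theta}$ for the Fourier and Chebyshev systems. In the Haar case, either a proportional increase in rank or one convex correction reduces it to a constant.

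Several questions remain. We have not determined how the constants depend on $s$, and the Haar results exclude $s=1$ and $s=\infty$. We have not treated the entrywise $L^s$ norm. We also do not know the exact loss of the corrected truncation for the Fourier and Chebyshev systems.
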